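# Spending a Simulation Budget in Policy Evaluation: an Instance-Optimal Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo (MC) policy evaluation spends a budget of $\Lambda$ simulator transitions, and truncating trajectories can make this budget go further. Existing guarantees compare an algorithm with the best schedule of trajectory lengths for one particular estimator. But how small can the error be if *every* truncation strategy and *every* estimator is allowed? We answer this question for all environments with bounded returns, without Markov, smoothness or finite-state assumptions. The optimal mean squared error is $(\mathcal C^2+o(1))/\Lambda$, where $\mathcal C$ is given explicitly by a Gittins index. The best schedule can be worse by a factor equal to the horizon $T$. We first prove a lower bound that holds at every budget for all adaptive algorithms. We then present **G**ittins-**I**nspired **S**topping of **T**rajectories (GIST), which is exactly unbiased and asymptotically attains the bound in all environments at once. At a finite budget, learning where to truncate within a class $\mathcal R$ contributes a term of order $T\sqrt{\log|\mathcal R|}/\Lambda$ to the root error, and this term is necessary up to a logarithm. Finally, we find the exact constant when the agent may also choose its behavior policy, branch its trajectories, or combine truncation with temporal difference estimation in a finite MDP.

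## 1 Introduction

A basic task in Reinforcement Learning (RL, Sutton and Barto, 2018) is to estimate the expected return of a policy in a simulator. Given a budget of $\Lambda$ transitions and a horizon $T$, the standard MC method averages the returns of $\Lambda/T$ complete trajectories. It needs no model of the environment and does not rely on the Markov property.

When the simulator can be reset, trajectories need not be completed. Poiani et al. (2023) derived a schedule of trajectory lengths from the discount factor. Poiani et al. (2024) then proposed RIDO, which learns the schedule while collecting data. They bound a surrogate of its error by a constant times the variance of the best deterministic schedule, plus an additive term. Their analysis does not control the bias caused by adaptivity, and they leave open how to combine truncation with Temporal Difference (TD) learning.

These results do not say how accurate policy evaluation can be. In fact, the best schedule can itself be far from optimal, as two examples show.

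**Example 1.** *The first transition reveals a fair coin in $\{0,1\}$. The only reward equals this coin and is paid at step $T$. A schedule spends $T$ transitions per observed reward, so its variance is at least $T/(4\Lambda)$. An agent that has learned to predict the reward needs about one transition per sample.*

**Example 2.** *With probability $1/T$, the first transition reveals that the episode is undecided, and the return is a fair coin tossed at step $T$. Otherwise the return is $0$. Every schedule has variance at least $1/(4\Lambda)$. An agent that continues only the undecided episodes spends fewer than two transitions per sample on average.*

An optimal algorithm must therefore predict the rest of a trajectory and decide where to stop from what it has seen. It must also pay for checking its own predictions. In this work we determine the best achievable error and show how to reach it.

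**Original Contributions and Outline** After fixing the notation (Section 2), we define a constant $\mathcal C$ for each environment and prove that no algorithm improves on the error $\mathcal C^2/\Lambda$ (Section 3). In Section 4, we show that $\mathcal C$ is also the optimal risk of a supervised learning problem. This leads to GIST, for which we bound the true mean squared error at every budget. Together, these results give our main theorem: *a single unbiased algorithm attains the exact local minimax error in every environment* (Theorem 4.4). In Section 5, we prove matching asymptotic bounds for agents that choose their actions, branch their trajectories, or exploit a finite Markov state space. The last result answers, to first order in $1/\Lambda$, the question of Poiani et al. (2024) on TD learning for finite MDPs. All proofs are in Appendix A.

## 2 Backgrounds and Notation

**Environments** A trajectory is a sequence $X_1,\dots,X_T$ in a standard Borel space, where $X_t$ is everything revealed by the $t$-th transition. In a Markov Decision Process (MDP), this is a state, an action, a reward and a next state. In particular, the initial state is revealed with the first transition. An *environment* is any law $P$ of such a sequence. Until Section 5, the policy is a black box whose randomness is part of $P$.

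The return $G$ is a known function of the trajectory, rescaled to lie in $[0,1]$, such as a normalized discounted sum of rewards. The goal is to estimate $J(P)=\mathbb E_P[G]$. We write $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Stopping times refer to this filtration and are at most $T$.

**Algorithms** An algorithm with budget $\Lambda\ge T$ faces independent trajectories drawn from $P$. At each of at most $\Lambda$ steps, it picks a trajectory and reveals its next coordinate. The choice may depend on all past observations and on a random seed. The algorithm then outputs any estimate $\hat J$, with error $\mathrm{MSE}_P=\mathbb E_P[(\hat J-J(P))^2]$. It is *unbiased* if $\mathbb E_P[\hat J]=J(P)$ for all $P$. This model even allows abandoned trajectories to be resumed, although GIST only needs resets.

A *schedule* (Poiani et al., 2023, 2024) fixes how many trajectories of each length are collected and averages the rewards separately at each time step. Deterministic schedules are unbiased algorithms.

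**Instance Optimality** A constant output has zero error in one environment, so optimality at $P$ must be judged on a neighborhood of $P$. Let $\mathcal B_\rho(P)$ contain the environments whose density with respect to $P$ lies in $[1-\rho,1+\rho]$. We call a function $c\ge0$ the *exact cost* of policy evaluation if both of the following hold.

* **(LB)** Every sequence of algorithms, one per budget, satisfies, for all $P$ and all $\rho>0$,
$$\liminf_{\Lambda\to\infty}\ \sup_{P'\in\mathcal B_\rho(P)}\Lambda\,\mathrm{MSE}_{P'}\ge c(P)^2 .$$
* **(UB)** One sequence of algorithms, not depending on $P$, satisfies, for all $P$,
$$\lim_{\rho\to0}\ \limsup_{\Lambda\to\infty}\ \sup_{P'\in\mathcal B_\rho(P)}\Lambda\,\mathrm{MSE}_{P'}\le c(P)^2 .$$

## 3 Toward Optimal Data Collection Strategies

We begin with what no algorithm can do. Let
$$M_t=\mathbb E[G\mid\mathcal F_t],\qquad \sigma_t^2=\mathrm{Var}(M_t\mid\mathcal F_{t-1}).$$
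Thus $\sigma_t^2$ is the uncertainty about the return that transition $t$ resolves. A transition is also useful because it gives access to later ones. Both effects are captured by the index of Gittins (1979), applied to the sequence $\sigma_t^2$:
$$\Gamma_t=\operatorname*{ess\,sup}_{\tau\ge t}\ \frac{\mathbb E\left[\sum_{s=t}^{\tau}\sigma_s^2\mid\mathcal F_{t-1}\right]}{\mathbb E[\tau-t+1\mid\mathcal F_{t-1}]},$$
where $\tau$ ranges over stopping times. This is the best rate per transition at which continuing the trajectory resolves uncertainty. We define
$$g_t=\min_{s\le t}\Gamma_s,\qquad \mathcal C(P)=\mathbb E\sum_{t=1}^T\sqrt{g_t}. \tag{1}$$

**Theorem 3.1.** *For every environment $P$, every algorithm with budget $\Lambda$ and every $\rho\in(0,1)$,*
$$\sup_{P'\in\mathcal B_\rho(P)}\mathrm{MSE}_{P'}\ \ge\ (1-\rho)^4\,\frac{\mathcal C(P)^2}{\Lambda}-\frac{T^2}{\rho^4\Lambda^2}. \tag{2}$$
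*If the algorithm is unbiased, then $\mathrm{MSE}_P\ge\mathcal C(P)^2/\Lambda$.*

The proof constructs a single perturbation of $P$ that is hard for all data collection strategies simultaneously. It changes $J$ at a rate close to $\mathcal C$, while no stopping rule gains more than one unit of Fisher information per transition. The perturbed environment need not be Markov when $P$ is. We return to this point in Section 5.

We always have $\mathrm{Var}(G)\le\mathcal C^2\le T\,\mathrm{Var}(G)$ (Appendix A.1). The upper end corresponds to standard MC, so truncation can gain at most a factor $T$. In both of our examples, a gain of this order is available, and schedules miss it.

**Example 1** (*cont.*). *Here $g_1=1/4$ and $g_t=0$ afterwards. Hence $\mathcal C^2/\Lambda=1/(4\Lambda)$.*

**Example 2** (*cont.*). *Here $g_1=1/(4T)$. Afterwards $g_t=g_1$ in undecided episodes and $g_t=0$ in the others. Hence $\mathcal C=(2-1/T)/(2\sqrt T)$ and $\mathcal C^2/\Lambda\le1/(T\Lambda)$.*

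## 4 Gittins-Inspired Stopping of Trajectories

We now turn to algorithms. A *rule* $r=(q,v)$ has two components:

* intensities $q_1\ge\dots\ge q_T>0$, where $q_t$ is $\mathcal F_{t-1}$-measurable;
* return predictions $v_0,\dots,v_T\in[0,1]$, where $v_t$ is $\mathcal F_t$-measurable and $v_T=G$.

A *run* of the rule draws $U$ uniformly from $(0,q_1)$ and simulates transition $t$ as long as $q_t\ge U$. If it stops after $\tau$ transitions, it outputs
$$Y=v_0+\sum_{t=1}^{\tau}\frac{q_1}{q_t}\,(v_t-v_{t-1}). \tag{3}$$
This is Russian roulette with the augmented estimator of Robins et al. (1995). To *execute* a rule with budget $B$, we repeat independent runs until the budget is exhausted and average the outputs of the completed runs.

One complete trajectory is enough to score every rule, through the loss
$$\ell_r=\frac12\sum_{t=1}^T\left[q_t+(G-v_{t-1})^2\left(\frac1{q_t}-\frac1{q_{t-1}}\right)\right],\qquad \mathcal L_P(r)=\mathbb E_P[\ell_r], \tag{4}$$
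where $1/q_0=0$. The first part charges for simulation. The second charges for the prediction error wherever the trajectory might be stopped.

**Proposition 4.1.** *Executing any rule $r$ with budget $B>3T$ gives an unbiased estimate with variance at most $\mathcal L_P(r)^2/(B-3T)$. Moreover,*
$$\inf_r\mathcal L_P(r)=\mathcal C(P),$$
*and the infimum is approached by $v_t=M_t$ and $q_t=\max\{\sqrt{g_t},\alpha\}$ as $\alpha\downarrow0$.*

With Theorem 3.1, this locates the best variance at $P$ among all unbiased algorithms, for every $\Lambda>3T$:
$$\frac{\mathcal C(P)^2}{\Lambda}\ \le\ \inf_{\text{unbiased}}\mathrm{MSE}_P\ \le\ \frac{\mathcal C(P)^2}{\Lambda-3T}.$$
The optimal rule depends on $P$. GIST learns a rule by minimizing the loss (4) on a pilot sample, so it never has to estimate an index.

> **Algorithm 1** Gittins-Inspired Stopping of Trajectories (GIST)
>
> **Require:** budget $\Lambda$, finite class of rules $\mathcal R$, pilot fraction $\eta\in(0,1/6]$
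>
> 1. Set $m=\lfloor\eta\Lambda/T\rfloor$ and $L=1+\log|\mathcal R|$. If $\eta m<L$, return the standard MC estimate.
> 2. Set $\alpha=\sqrt{L/(\eta mT)}$. Clip the intensities of every rule to $[\alpha,\,1/(T\alpha)]$.
> 3. Collect $m$ complete trajectories and select the clipped rule with the smallest average loss (4).
> 4. Execute this rule with the remaining budget $\Lambda-mT$ and return the result.

The lower clip makes the algorithm keep checking its predictions. The upper clip limits the damage from expensive trajectories that the pilot has missed.

### 4.1 Building Rules from a Critic

The class $\mathcal R$ is arbitrary. If a logarithmic factor is acceptable, it can be built from ordinary critics. Suppose a critic provides predictions $v_t$ and $W_t\ge0$ of the conditional mean and variance of the return. For a floor $\alpha>0$, set
$$q_t=\min_{s\le t}\ \max\left\{\sqrt{W_{s-1}/s},\ \alpha\right\}. \tag{5}$$

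**Proposition 4.2.** *If $v_t=M_t$ and $W_t=\mathrm{Var}(G\mid\mathcal F_t)$, the rule (5) satisfies*
$$\mathcal L_P(r)\le2\sqrt{1+\log T}\;\mathcal C(P)+2T\alpha .$$

For success-or-failure tasks we have $W_t=M_t(1-M_t)$, so a value function alone determines the rule.

### 4.2 Theoretical Analysis

The following guarantee needs no assumption on $P$ or on the quality of the class.

**Theorem 4.3.** *GIST uses at most $\Lambda$ transitions and is unbiased. In every environment $P$,*
$$\sqrt{\mathrm{MSE}_P}\ \le\ (1+3\eta)\,\frac{\min_{r\in\mathcal R}\mathcal L_P(r)}{\sqrt\Lambda}+\frac{9\,T\sqrt{1+\log|\mathcal R|}}{\eta\,\Lambda}. \tag{6}$$

If the class contains a rule with loss $\mathcal O(\mathcal C)$, then a root mean squared error of $\epsilon\in(0,1)$ costs
$$\mathcal O\left(\frac{\mathcal C^2}{\epsilon^2}+\frac{T\sqrt{1+\log|\mathcal R|}}{\epsilon}\right)$$
transitions, against $T\,\mathrm{Var}(G)/\epsilon^2$ for standard MC. For a class of critics that contains the true one, Proposition 4.2 with floor $1/\Lambda$ gives the same bound with an extra factor $1+\log T$ in the first term. In both cases, the size of the class affects only the lower-order term.

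We can therefore let the class grow with the budget, which yields our main result.

**Theorem 4.4.** *The function $\mathcal C$ in (1) is the exact cost of policy evaluation. Property (UB) holds for GIST with $\eta=\min\{1/6,\Lambda^{-1/4}\}$ and a sequence of classes that does not depend on $P$.*

The speed of convergence depends on how well these classes approximate the optimal rule. The next result shows that the second term of (6) cannot be removed.

**Proposition 4.5.** *Let $T\ge2$, $n=\lfloor\Lambda/T\rfloor$, and let $k\in\{1,\dots,n\}$. There are a family of environments and a class with $\log|\mathcal R|\le k\log(10n/k)$ such that:*

* *every member of the family has $\min_{r\in\mathcal R}\mathcal L_P(r)/\sqrt\Lambda\le\sqrt{kT}/\Lambda$;*
* *every algorithm has $\sqrt{\mathrm{MSE}_P}\ge T\sqrt k/(40\Lambda)$ on some member.*

For large $T$ and fixed $\eta$, this matches the second term of (6) up to a factor of order $\sqrt{\log(10n/k)}$.

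## 5 Behavior Policies, Branching and Temporal Difference

We now give the agent more power. It knows the target policy $\pi$ and chooses actions from a finite set.

A history is $h_t=(a_1,x_1,\dots,a_t,x_t)$. A *query* $z=(h_{t-1},a)$ costs one transition and returns $x_t\sim P(\cdot\mid z)$. The return is $G(h_T)\in[0,1]$, and $J=\mathbb E_\pi[G]$. Let $V(h)$ and $Q(z)$ be the conditional expectations of $G$ under $\pi$, and set
$$\Delta(z,x)=V(z,x)-Q(z),\qquad \sigma^2(z)=\int\Delta(z,x)^2\,P(dx\mid z).$$
We write $Z_t$ for the $t$-th query of a trajectory. In this section, $\mathcal B_\rho(P)$ contains the environments whose kernels have densities in $[1-\rho,1+\rho]$ with respect to those of $P$.

**Behavior Policies and Branching** With *reset access*, the agent either extends its current trajectory by an action of its choice, up to length $T$, or starts a new one. With *branching access*, it may extend any history generated so far, as often as it likes. Let $\mathcal Q$ be the cone of functions $q\ge0$ on queries that, under $\pi$, are integrable and almost surely satisfy
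$$\sum_a\pi(a\mid z,x)\,q(z,x,a)\le q(z).$$
This says that no more trajectories leave a history than enter it.

**Theorem 5.1.** *The exact costs under reset access and branching access are, respectively,*
$$\mathcal C_{\rm reset}=\frac12\inf_{q\in\mathcal Q,\ q>0}\ \mathbb E_\pi\sum_{t=1}^T\left[q(Z_t)+\frac{\sigma^2(Z_t)}{q(Z_t)}\right],\qquad \mathcal C_{\rm branch}=\mathbb E_\pi\sum_{t=1}^T\sigma(Z_t).$$
*Both are attained by unbiased algorithms.*

With a single action, $\mathcal C_{\rm reset}=\mathcal C$. The lower bound for branching holds even if the agent may query histories it has never reached. Hence, to first order, branching is as powerful as unrestricted access to the kernels.

**Temporal Difference** Suppose now that the agent knows the environment to be a finite MDP. That is, the $x_t$ lie in a finite state space, $x_0$ is fixed, and $P(\cdot\mid h_{t-1},a)=K(\cdot\mid x_{t-1},a)$. Samples of a state-action pair $y$ can then be pooled, whichever path led to it. The value $J$ is a polynomial in the entries of $K$, and we set
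$$\varsigma^2(y)=\mathrm{Var}_{x\sim K(\cdot\mid y)}\left(\frac{\partial J}{\partial K(x\mid y)}\right).$$
A *behavior* $b$ chooses the actions and the stopping point of one episode as deterministic functions of its history. Let $\mu_b(y)$ be its expected number of visits to $y$, and let $\Omega$ be the convex cone generated by the finitely many vectors $\mu_b$.

**Theorem 5.2.** *Under reset access, with environments and neighborhoods restricted to finite MDPs, the exact cost is*
$$\mathcal C_{\rm TD}=\frac12\min_{\mu\in\Omega}\ \sum_y\left[\mu(y)+\frac{\varsigma^2(y)}{\mu(y)}\right],\qquad\text{where }0/0=0.$$

The algorithm that attains this cost learns where to act and where to reset. It then applies the certainty-equivalence estimator, which is the model-based form of batch TD.

## 6 Related Works

Russian roulette and splitting are classical (Kahn, 1956), as is judging a method by the product of its cost and variance (Glynn and Whitt, 1992). Rhee and Glynn (2015), Kahalé (2019) and Cui et al. (2020) optimize truncation times that are independent of the trajectory. State-dependent roulette and splitting factors are optimized in rendering (Rath et al., 2022), and the allocation behind $\mathcal C_{\rm branch}$ is the familiar one proportional to standard deviations. These works optimize within a given family of estimators, whereas our lower bounds cover all algorithms. Learned outcome predictors have also been used to stop rollouts of language agents (Gill et al., 2026).

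The estimator (3) and its variance come from the theory of missing data (Robins et al., 1995). Its off-policy form is the doubly robust estimator (Jiang and Li, 2016), and Kallus and Uehara (2020) derive efficiency bounds for a given behavior policy. For a single sampling decision per unit, adaptive allocation is studied by Carpentier and Munos (2012) and Zrnic and Candès (2024). In that setting, Armstrong (2022) proves asymptotic lower bounds over all adaptive designs by using one least favorable submodel. We follow this idea. With many sequential decisions, the submodel must defeat every stopping rule, and this is where the index enters.

Lemma A.1 is the prevailing-charge argument from bandit theory (Weber, 1992; El Karoui and Karatzas, 1993). Running extrema of such indices are known to solve monotone control problems (Bank and El Karoui, 2004). The unbiasedness in Lemma A.2 goes back to Pathak (1976). We include proofs of both lemmas.

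Another line of work optimizes the behavior policy for complete trajectories (Hanna et al., 2017; Liu et al., 2025). Mukherjee et al. (2022) compete with an oracle design in tree-structured MDPs with known transitions. Instance-dependent errors of TD under a prescribed sampling scheme are studied by Khamaru et al. (2021) and Cheikhi and Russo (2023). Theorem 5.2 uses the view of experiment design as an optimization over visitation vectors (Mutný et al., 2023).

Finally, the closest work is Poiani et al. (2024), whose problem we study. Their benchmark is the variance of an unbiased algorithm, so by Theorem 3.1 it is never smaller than $\mathcal C^2/\Lambda$, and it can be $T$ times larger. To our knowledge, the exact cost of this problem was not known, nor was an algorithm that attains it.

## 7 Conclusions and Future Works

We determined the optimal error of policy evaluation under a budget of transitions. An optimal agent reaches each transition with probability proportional to the square root of the running minimum of a Gittins index, and predicts the rewards it does not simulate. This strategy can be learned by minimizing one loss, without introducing bias.

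Several questions remain. The results of Section 5 are asymptotic, and a bound as sharp as (6) is missing there. Our guarantees count transitions, so they do not address the computation needed to minimize (4) over a large class. It would also be useful to track the optimal rule while a policy is being optimized.

## A Proofs and Derivations

Section A.1 collects the tools. The remaining sections prove the results in the order in which they were stated. We fix regular conditional distributions, so that conditional expectations are measurable functions of the observed prefix.

### A.1 Preliminaries

We use the van Trees inequality (Gill and Levit, 1995) with the squared-cosine prior. Consider a model indexed by $\theta\in[-\delta,\delta]$ whose likelihood is positive and polynomial in $\theta$, with bounded degree and coefficients. Suppose its Fisher information is at most $I$, and let $f$ be a polynomial with $f'\ge\kappa\ge0$ on this interval. Then every estimator satisfies
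$$\sup_{|\theta|\le\delta}\mathbb E_\theta\big[(\hat f-f(\theta))^2\big]\ge\frac{\kappa^2}{I+10/\delta^2}. \tag{7}$$

**Lemma A.1** (Index property). *For every bounded measurable $\varphi:[0,1]\to[0,\infty)$ and every stopping time $\tau\in\{0,\dots,T\}$,*
$$\mathbb E\sum_{t\le\tau}\varphi(g_t)\,\sigma_t^2\le\mathbb E\sum_{t\le\tau}\varphi(g_t)\,g_t,$$
*with equality when $\tau=T$.*

*Proof.* Set $F_{T+1}=0$ and
$$F_t(\lambda)=\sigma_t^2-\lambda+\mathbb E[F_{t+1}(\lambda)^+\mid\mathcal F_{t-1}].$$
By backward induction, $F_t(\lambda)$ is the maximum of $\mathbb E[\sum_{s=t}^\tau(\sigma_s^2-\lambda)\mid\mathcal F_{t-1}]$ over stopping times $\tau\ge t$. It is continuous and strictly decreasing in $\lambda$, with $F_t(0)\ge0\ge F_t(1)$. Its unique zero is therefore $\Gamma_t$.

Let $D_t=\varphi(g_t)F_t(g_t)$ and $D_{T+1}=0$. Then $D_t\ge0$ because $g_t\le\Gamma_t$, and $D_1=0$. We claim that $\varphi(g_t)F_{t+1}(g_t)^+=D_{t+1}$. This is clear for $t=T$. If $\Gamma_{t+1}\ge g_t$, it holds because $g_{t+1}=g_t$. Otherwise both sides vanish. Since $g_t$ is $\mathcal F_{t-1}$-measurable, it follows that
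$$D_t=\varphi(g_t)(\sigma_t^2-g_t)+\mathbb E[D_{t+1}\mid\mathcal F_{t-1}].$$
Hence $\sum_{s\le t}\varphi(g_s)(\sigma_s^2-g_s)+D_{t+1}$ is a bounded martingale starting at $0$. Optional stopping gives both statements. ∎

Taking $\varphi=1$ gives $\mathbb E\sum_tg_t=\mathrm{Var}(G)$. Cauchy–Schwarz then yields $\mathcal C^2\le T\,\mathrm{Var}(G)$. Since $g_1$ is deterministic and $g_t\le g_1$, we also have $\mathrm{Var}(G)\le\sqrt{g_1}\,\mathcal C\le\mathcal C^2$.

For $\alpha>0$, write $q_t^\alpha=\max\{\sqrt{g_t},\alpha\}$. For $x\ge0$ we have $x-\alpha/4\le x^2/\max\{x,\alpha\}\le x$. With Lemma A.1, this gives
$$\mathcal C-\frac{T\alpha}{4}\le\mathbb E\sum_t\frac{\sigma_t^2}{q_t^\alpha}\le\mathcal C,\qquad \mathbb E\sum_tq_t^\alpha\le\mathcal C+T\alpha. \tag{8}$$
Lemma A.1 also gives, for every stopping time $\tau$,
$$\mathbb E\sum_{t\le\tau}\frac{\sigma_t^2}{(q_t^\alpha)^2}\le\mathbb E[\tau]. \tag{9}$$

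**Lemma A.2** (Hard budget). *Let $(Y_i,\tau_i)$ be i.i.d., with $Y_i$ bounded and $1\le\tau_i\le H$. Let $B>3H$, let $N$ be the largest $n$ with $\tau_1+\dots+\tau_n\le B$, and let $\bar Y=\frac1N\sum_{i\le N}Y_i$. Then*
$$\mathbb E[\bar Y]=\mathbb E[Y_1],\qquad \mathrm{Var}(\bar Y)\le\frac{\mathbb E[\tau_1]\,\mathrm{Var}(Y_1)}{B-3H}.$$

*Proof.* The event $\{N=n\}$ is invariant under permutations of the first $n$ pairs. Hence $\mathbb E[\bar Y]=\sum_n\mathbb E[Y_1\mathbf 1\{N=n\}]=\mathbb E[Y_1]$. This step only needs $B\ge H$.

Now center the $Y_i$. The same symmetry, together with $N\ge2$ and $\mathbb E[Y_1Y_2]=0$, gives
$$\mathbb E[\bar Y^2]=\mathbb E\left[\frac{Y_1^2}{N}+\Big(1-\frac1N\Big)Y_1Y_2\right]=\mathbb E\left[\frac{(Y_1-Y_2)^2}{2N}\right].$$
Let $N'\ge1$ be the number of consecutive runs $3,4,\dots$ that fit in the budget $B-2H$, and let $S'$ be their total cost. Then $N\ge N'$, and $N'$ is independent of $(Y_1,Y_2)$. Thus $\mathbb E[\bar Y^2]\le\mathrm{Var}(Y_1)\,\mathbb E[1/N']$. Applying the first part to the costs, and using $S'>B-3H$, we obtain
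$$\mathbb E[\tau_1]=\mathbb E[S'/N']\ge(B-3H)\,\mathbb E[1/N'].\qquad∎$$

### A.2 Proof of Theorem 3.1

We may assume $\mathcal C>0$.

**The perturbation.** Fix $\alpha>0$. Let $w_t=1/q_t^\alpha$ and $w_0=0$, and define the martingale
$$\psi_t=\sum_{s\le t}w_s(M_s-M_{s-1})=\sum_{s\le t}(w_s-w_{s-1})(M_t-M_{s-1}).$$
Since $w$ is nondecreasing and $M\in[0,1]$, the second expression shows that $|\psi_t|\le1/\alpha$. For $|\theta|\le\rho\alpha$, the law $dP_\theta=(1+\theta\psi_T)\,dP$ therefore belongs to $\mathcal B_\rho(P)$. Its density on $\mathcal F_t$ is $1+\theta\psi_t$. By (8),
$$J(P_\theta)=J(P)+\theta\kappa,\qquad \kappa=\mathbb E[\psi_TG]=\mathbb E\sum_tw_t\sigma_t^2\ge\mathcal C-\frac{T\alpha}4 .$$
By (9), $\mathbb E[\psi_\tau^2]\le\mathbb E[\tau]$ for every stopping time $\tau$.

**The information.** Let $\tau_i$ be the number of coordinates that the algorithm reveals from trajectory $i$. The likelihood ratio of its observations is $\prod_i(1+\theta\psi^{i}_{\tau_i})$. The score is therefore $S=\sum_iS_i$, where
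$$S_i=\frac{\psi^i_{\tau_i}}{1+\theta\psi^i_{\tau_i}}.$$
Each step of the algorithm changes just one $S_i$. The increment is the score of a conditional density, so it has conditional mean zero under $P_\theta$. Hence the $S_i$ are centered and orthogonal.

Condition on the seed and on all trajectories other than $i$. Then $\tau_i$ is a stopping time $\tau$ of trajectory $i$, and conditionally
$$\mathbb E_\theta[S_i^2]=\mathbb E\left[\frac{\psi_\tau^2}{1+\theta\psi_\tau}\right]\le\frac{\mathbb E[\tau]}{1-\rho}\le\frac{\mathbb E_\theta[\tau]}{(1-\rho)^2}.$$
Since $\sum_i\tau_i\le\Lambda$, the Fisher information is at most $\Lambda/(1-\rho)^2$. At $\theta=0$, the same computation bounds it by $\Lambda$.

**Conclusion.** Choose $\alpha=4\rho\,\mathcal C/T$, so that $\kappa\ge(1-\rho)\mathcal C$. Inequality (7) with $\delta=\rho\alpha$ bounds the left side of (2) from below by
$$\frac{(1-\rho)^4\,\mathcal C^2}{\Lambda+10/\delta^2}\ge(1-\rho)^4\frac{\mathcal C^2}{\Lambda}-\frac{10\,\mathcal C^2}{\delta^2\Lambda^2}.$$
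Since $10\,\mathcal C^2/\delta^2=10T^2/(16\rho^4)$, this proves (2).

For an unbiased algorithm with finite variance, differentiating $\mathbb E_\theta[\hat J]=J(P_\theta)$ at $0$ gives $\kappa=\mathbb E[(\hat J-J(P))S]$. Hence $\kappa^2\le\Lambda\,\mathrm{MSE}_P$ for every $\alpha>0$. Let $\alpha\downarrow0$. ∎

### A.3 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Let $\xi_t=(q_1/q_t)\mathbf 1\{U\le q_t\}$. Given the complete trajectory, $(\xi_t)$ is a martingale with $\xi_1=1$ and second moments $q_1/q_t$. Summation by parts in (3) gives
$$Y=G+\sum_{t\ge2}(\xi_t-\xi_{t-1})(G-v_{t-1}).$$
Hence $\mathbb E[Y]=J$. Define
$$A_1=\mathbb E\sum_tq_t,\qquad A_2=\mathbb E\sum_t(G-v_{t-1})^2\Big(\frac1{q_t}-\frac1{q_{t-1}}\Big).$$
Orthogonality of the increments, together with $\mathrm{Var}(G)\le\mathbb E[(G-v_0)^2]$, gives $\mathrm{Var}(Y)\le q_1A_2$. Also $\mathbb E[\tau]=A_1/q_1$. Therefore
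$$\mathbb E[\tau]\,\mathrm{Var}(Y)\le A_1A_2\le\mathcal L_P(r)^2,$$
and Lemma A.2 proves the first claim. Comparing it with the bound for unbiased algorithms in Theorem 3.1, as $B\to\infty$, shows that $\mathcal L_P(r)\ge\mathcal C$.

Now let $v=M$. We have $\mathbb E[(G-M_{t-1})^2\mid\mathcal F_{t-1}]=\mathbb E[\sum_{s\ge t}\sigma_s^2\mid\mathcal F_{t-1}]$. Exchanging the sums gives $A_2=\mathbb E\sum_s\sigma_s^2/q_s$. For $q=q^\alpha$, (8) then yields $\mathcal L_P(r)\le\mathcal C+T\alpha/2$. ∎

*Proof of Proposition 4.2.* In $A_2$ we may replace $(G-v_{t-1})^2$ by $W_{t-1}$. If $t=1$ or $q_t<q_{t-1}$, then $W_{t-1}\le tq_t^2$. Thus
$$\sum_tW_{t-1}\Big(\frac1{q_t}-\frac1{q_{t-1}}\Big)\le q_1+\sum_{t\ge2}t\,(q_{t-1}-q_t)\le3\sum_tq_t .$$
It follows that
$$\mathcal L_P(r)\le2\,\mathbb E\sum_tq_t\le2\,\mathbb E\sum_t\sqrt{W_{t-1}/t}+2T\alpha .$$
For any $\alpha'>0$, the monotonicity of $q^{\alpha'}$ and (8) give
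$$\mathbb E\big[W_{t-1}/q^{\alpha'}_t\big]\le\mathbb E\sum_{s\ge t}\sigma_s^2/q_s^{\alpha'}\le\mathcal C .$$
By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_t\sqrt{W_{t-1}/t}\Big)^2\le\Big(\sum_t\frac{\mathcal C}{t}\Big)\,\mathbb E\sum_tq_t^{\alpha'}\le(1+\log T)\,\mathcal C\,(\mathcal C+T\alpha').$$
Let $\alpha'\downarrow0$. ∎

### A.4 Proof of Theorem 4.3

**Small budgets.** Suppose $\eta m<L$, and let $n=\Lambda/T$. Then $\eta^2n<L+\eta\le2L$. Standard MC is unbiased and uses at least $n/2$ trajectories. Its root error is at most $1/\sqrt{2n}\le\sqrt L/(\eta n)$, which proves (6). From now on, assume $\eta m\ge L$, so that $\alpha\le1/(T\alpha)$.

**Clipping.** Let $k(u)=\#\{t:1/q_t\le u\}$. Since $v_T=G$,
$$2\ell_r=\sum_tq_t+\int_0^\infty(G-v_{k(u)})^2\,du .$$
Let $\tilde r$ be the clipped rule. Clipping raises the sum by at most $T\alpha$, and leaves it at most $1/\alpha$. The integrand is unchanged on $[T\alpha,1/\alpha)$, becomes zero on $[1/\alpha,\infty)$, and is always at most $1$. Hence
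$$0\le\ell_{\tilde r}\le1/\alpha,\qquad \ell_{\tilde r}\le\ell_r+T\alpha. \tag{10}$$

**Selection.** Let $\mu_r=\mathcal L_P(\tilde r)$, and let $\hat\mu_r$ be the corresponding pilot average. Let $\hat r$ be the selected rule, and let $r_0$ minimize $\mathcal L_P$ over $\mathcal R$. Define
$$\zeta_1=\max_r\ \alpha m\big[(1-e^{-\eta})\mu_r-\eta\hat\mu_r\big],\qquad \zeta_2=\alpha m\big[\eta\hat\mu_{r_0}-(e^\eta-1)\mu_{r_0}\big].$$
A variable $X\in[0,1]$ satisfies $\mathbb E[e^{sX}]\le\exp((e^s-1)\mathbb E[X])$ for all real $s$. Applying this to $\alpha\ell_{\tilde r}$ gives $\mathbb E[e^{\zeta_1}]\le|\mathcal R|$ and $\mathbb E[e^{\zeta_2}]\le1$. Integrating the resulting exponential tail bounds,
$$\|\zeta_1^+\|_2+\|\zeta_2^+\|_2\le\log|\mathcal R|+2\sqrt2\le3L .$$
Since $\hat\mu_{\hat r}\le\hat\mu_{r_0}$, we have
$$(1-e^{-\eta})\mu_{\hat r}\le(e^\eta-1)\mu_{r_0}+\frac{\zeta_1+\zeta_2}{\alpha m}.$$
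Using $1-e^{-\eta}\ge\eta e^{-\eta}$, the identity $L/(\alpha\eta m)=T\alpha$, and (10), we obtain
$$\|\mu_{\hat r}\|_2\le e^\eta\Big(\mu_{r_0}+\frac{3L}{\alpha\eta m}\Big)\le e^\eta\big(\mathcal L_P(r_0)+4T\alpha\big).$$

**Execution.** Since $\eta m\ge1$, we have $T\le\eta mT\le\eta^2\Lambda$. The remaining budget $B$ therefore satisfies $B-3T\ge(1-3\eta/2)\Lambda$. Apply Proposition 4.1 conditionally on the pilot. The output is unbiased, and
$$\sqrt{\mathrm{MSE}_P}\le\frac{e^\eta}{\sqrt{1-3\eta/2}}\cdot\frac{\mathcal L_P(r_0)+4T\alpha}{\sqrt\Lambda}.$$
The first factor is convex in $\eta$ and is at most $1+3\eta$ at both ends of $[0,1/6]$, hence throughout. Finally, $m\ge\eta\Lambda/(2T)$ gives $T\alpha\le T\sqrt{2L}/(\eta\sqrt\Lambda)$, and $\frac32\cdot4\sqrt2<9$. ∎

### A.5 Proof of Theorem 4.4

Property (LB) follows from (2), applied with an arbitrarily small $\rho'\le\rho$.

For (UB), fix a countable algebra that generates the Borel sets of the space of prefixes. Let $\mathcal D$ be the rational-valued simple functions on this algebra. This set is countable, and it is dense in $L^1$ of every finite measure.

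Enumerate the rules whose predictions $v_0,\dots,v_{T-1}$ lie in $\mathcal D$ and whose intensities are running minima of positive functions in $\mathcal D$. Let $\mathcal R_\Lambda$ contain the first $\Lambda$ of them.

Fix $P$ and a rational $\alpha\in(0,1)$. The rule $(q^\alpha,M)$ is the almost sure limit of enumerated rules with intensities in $[\alpha,1]$. Their losses converge boundedly. Hence the infimum of $\mathcal L_P$ over the enumerated rules is $\mathcal C(P)$.

Since $\ell_r\ge0$, every $P'\in\mathcal B_\rho(P)$ has $\mathcal L_{P'}(r)\le(1+\rho)\mathcal L_P(r)$. The second term of (6) is $o(\Lambda^{-1/2})$, uniformly over environments. Therefore
$$\limsup_{\Lambda\to\infty}\ \sup_{P'\in\mathcal B_\rho(P)}\Lambda\,\mathrm{MSE}_{P'}\le(1+\rho)^2\,\mathcal C(P)^2.\qquad∎$$

### A.6 Proof of Proposition 4.5

Let $d=\lceil8n/k\rceil$, so that $kd\le9n$. Let $X_1$ be uniform on $kd$ points, divided into $k$ blocks of size $d$. An environment is given by a set $A$ of marked points, with at most one in each block. The intermediate observations are constant, and $G=X_T=\mathbf 1\{X_1\in A\}$.

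For each $A$, include the rule with $q_1=d^{-1/2}$, $q_t=q_1/T$ for $t\ge2$, $v_0=0$, and $v_t=\mathbf 1\{X_1\in A\}$ for $1\le t<T$. There are $(d+1)^k\le(10n/k)^k$ rules. Since $J\le1/d$, each has loss at most $\frac32d^{-1/2}\le\sqrt{kT/\Lambda}$ in its own environment.

Now draw $A$ at random. Independently, each block is unmarked with probability $1/2$ and otherwise has one uniformly chosen mark. An algorithm completes at most $n$ trajectories, so it tests at most $n$ points. At most $2n/d\le k/4$ blocks have $d/2$ or more tested points. The expected number of blocks in which a mark is found is at most $k/2$. In expectation, at least $k/4$ blocks are therefore of neither kind.

The blocks remain independent under the posterior. Each block of neither kind contains a mark with posterior probability in $[1/3,1/2]$. Since $J=|A|/(kd)$, the Bayes risk is at least
$$\frac k4\cdot\frac29\cdot\frac1{(9n)^2}\ge\frac{kT^2}{1600\,\Lambda^2}.\qquad∎$$

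### A.7 Proof of Theorem 5.1

We first isolate the part of the lower bound that is shared with Theorem 5.2.

**Lemma A.3** (Tilting). *Let $\phi(z,x)$ be bounded, with $\int\phi(z,x)P(dx\mid z)=0$. Set*
$$P_\theta(dx\mid z)=(1+\theta\phi(z,x))P(dx\mid z),\qquad i(z)=\int\phi(z,x)^2P(dx\mid z),\qquad \kappa=\frac{d}{d\theta}J(P_\theta)\Big|_{\theta=0}.$$
*Under branching access, assume $i\le1$. Under reset access, assume that every behavior $b$, with episode length $\tau$, satisfies $\mathbb E_b\sum_{t\le\tau}i(Z_t)\le\mathbb E_b[\tau]$. Then the inequality in (LB) holds at $P$ with $\kappa^2$ on its right side, and it only uses the alternatives $P_\theta$.*

*Proof.* Let $|\theta|\le\delta$ with $\delta$ small. The score is a sum of martingale differences, one per query. The Fisher information is thus at most $(1+\mathcal O(\delta))\,\mathbb E_\theta\sum_zi(z)$, where the sum runs over the queries made. Under branching access, this sum is at most $\Lambda$.

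Under reset access, condition on the seed and on the earlier episodes. The next episode follows a fixed behavior. Its law under $P_\theta$ has density $1+\mathcal O(\delta)$ with respect to its law under $P$. The assumption therefore holds under $P_\theta$ up to a factor $1+\mathcal O(\delta)$, and we can sum over episodes.

In both cases the information is at most $(1+\mathcal O(\delta))\Lambda$. The polynomial $J(P_\theta)$ has derivative $\kappa+\mathcal O(\delta)$. Apply (7), let $\Lambda\to\infty$, and then let $\delta\downarrow0$. ∎

**Lower bounds.** We use $\phi=w(z)\Delta(z,x)$ with $w$ bounded. Then $i=w^2\sigma^2$ and $\kappa=\mathbb E_\pi\sum_t(w\sigma^2)(Z_t)$. Under branching access, take $w=1/(\sigma+\alpha)$ and let $\alpha\downarrow0$.

Under reset access, write $\langle f\rangle=\mathbb E_\pi\sum_tf(Z_t)$, and minimize the convex function
$$\Phi(q)=\big\langle q+\sigma^2/(q+\alpha)\big\rangle$$
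over $\mathcal Q$. A minimizing sequence is bounded in $L^1$. By the theorem of Komlós (1967), every such sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable limit $q$. This limit lies in $\mathcal Q$ because the action set is finite. It minimizes $\Phi$ by convexity and Fatou's lemma.

Call a query *possible* if all its actions have positive probability under $\pi$. Put $w=1/(q+\alpha)$ on possible queries and $w=0$ elsewhere. Differentiating $\Phi$ along the cone gives
$$\langle q'w^2\sigma^2\rangle\le\langle q'\rangle\quad\text{for all }q'\in\mathcal Q,\qquad\text{with equality for }q'=q. \tag{11}$$

Given a behavior $b$ and a possible query $z$, let $q'(z)$ be the indicator that $b$ takes all the actions in $z$, divided by the product of their probabilities under $\pi$. Then $q'\in\mathcal Q$, and $\langle q'f\rangle$ is the expected sum of $f$ over the possible queries made by $b$. Thus (11) verifies the assumption of Lemma A.3.

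Finally, $\kappa=\langle(q+\alpha)w^2\sigma^2\rangle\ge\langle q\rangle$ by (11). Since $q+\alpha\in\mathcal Q$,
$$2\kappa\ge\langle q\rangle+\kappa=\Phi(q)\ge2\,\mathcal C_{\rm reset}-T\alpha .$$
Letting $\alpha\downarrow0$ proves (LB).

**Probes.** A *probe* consists of a critic $\hat Q(z)\in[0,1]$ and a function $\beta(z)$ bounded away from $0$ and $\infty$. From each generated history $h$ shorter than $T$, it makes the query $(h,a)$ a random number of times, with mean $\pi(a\mid h)\beta(h,a)$.

* At the empty history, these means sum to $1$, and exactly one query is made.
* Elsewhere under reset access, they sum to at most $1$, and at most one query is made.
* Elsewhere under branching access, each mean is randomly rounded to a neighboring integer.

Let $q(z)$ be the product of $\beta$ along $z$. Let $\hat V(h)=\sum_a\pi(a\mid h)\hat Q(h,a)$, with $\hat V=G$ on complete histories. The probe outputs
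$$Y=\hat V(\emptyset)+\sum_{(z,x)}\frac{\hat V(z,x)-\hat Q(z)}{q(z)},$$
where the sum runs over its queries and their answers. Both $Y$ and the number of queries $\tau$ are bounded.

Induction on the depth gives, for bounded $f$,
$$\mathbb E\sum_{(z,x)}f(z,x)=\mathbb E_\pi\sum_tq(Z_t)f(Z_t,X_t).$$
Hence $\mathbb E[\tau]=\langle q\rangle$, and $\mathbb E[Y]=J$ by telescoping. If $\hat Q=Q$, then $Y-J$ is a sum of martingale differences, and $\mathrm{Var}(Y)=\langle\sigma^2/q\rangle$. We call $e=\mathbb E[\tau]\,\mathrm{Var}(Y)$ the *score* of the probe.

**A countable family suffices.** Let $c$ be the claimed cost. It is the infimum of $\frac12\langle q+\sigma^2/q\rangle$ over positive $q$, constrained to $\mathcal Q$ under reset access and unconstrained under branching access.

Take a near-minimizer and replace it by $\min\{q,k\}+\alpha$, choosing $\alpha$ small and then $k$ large. This preserves near-optimality, and it preserves membership in $\mathcal Q$ by Jensen's inequality. Rescale $q$ to meet the condition at the empty history, which leaves $\langle q\rangle\langle\sigma^2/q\rangle$ unchanged. Let $\beta$ be the ratios of successive values of $q$, and let $\hat Q=Q$. This yields probes whose score exceeds $c^2$ by arbitrarily little.

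Now let $\mathcal D$ be defined as in Section A.5, on the space of queries. Consider the countably many probes with $\hat Q,\beta\in\mathcal D$, normalized as follows. At the empty history, divide $\beta$ by $\sum_a\pi\beta$. Under reset access, divide it elsewhere by $\max\{1,\sum_a\pi\beta\}$.

Each probe constructed above is an almost sure limit, under $\pi$, of such probes with uniform bounds. The distribution of the query counts is continuous in their means. The runs can therefore be coupled to generate the same queries and answers with probability tending to one. Bounded convergence gives convergence of the scores. Enumerating the family, we conclude that $\inf_je_j(P)\le c(P)^2$ for every $P$.

**Selection.** Let $H_j$ be a deterministic bound on $|Y|$ and $\tau$ for probe $j$. For large $\Lambda$, run every probe with $\max\{j,H_j\}\le\log\Lambda$ exactly $\lceil\sqrt\Lambda\rceil$ times. This costs $o(\Lambda)$. Select the smallest empirical score, and execute that probe with the remaining budget as in Lemma A.2. For budgets too small to do this, use standard MC. The output is unbiased.

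By boundedness, the expected sum of the absolute errors of the empirical scores is $\mathcal O(\Lambda^{-1/4}\log^4\Lambda)$. Thus, for each fixed $j$,
$$\Lambda\,\mathrm{MSE}_{P'}\le(1+o(1))\,e_j(P')+o(1),$$
uniformly in $P'$. For $P'\in\mathcal B_\rho(P)$, the law of a run has density at most $(1+\rho)^{H_j}$, so $e_j(P')\le(1+\rho)^{2H_j}e_j(P)$. Let $\Lambda\to\infty$, then $\rho\to0$, and take the infimum over $j$. This proves (UB). ∎

### A.8 Proof of Theorem 5.2

**Lower bound.** Every pair with $\varsigma(y)>0$ is visited by $\pi$ with positive probability, so the objective is finite somewhere on $\Omega$. The objective is lower semicontinuous and coercive, and $\Omega$ is closed. Hence there is a minimizer $\mu^*$, and it is positive wherever $\varsigma>0$.

Let $w=1/\mu^*$ on these pairs and $w=0$ elsewhere. Differentiating along the cone gives
$$\sum_y\mu(y)\,w(y)^2\varsigma^2(y)\le\sum_y\mu(y)\quad\text{for all }\mu\in\Omega,\qquad\text{with equality for }\mu=\mu^*. \tag{12}$$
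In particular, $\sum_y\mu^*(y)=\sum_yw(y)\varsigma^2(y)=\mathcal C_{\rm TD}$.

Let $\phi(y,x)$ be $w(y)\,\partial J/\partial K(x\mid y)$, centered under $K(\cdot\mid y)$. The tilted environments are finite MDPs. We have $i=w^2\varsigma^2$ and $\kappa=\mathcal C_{\rm TD}$. Inequality (12) and Lemma A.3 prove (LB).

**Upper bound.** Call a pair *reachable* if a trajectory with uniformly random actions visits it with positive probability. Let $\eta=1/\log\Lambda$. For large $\Lambda$, the algorithm proceeds as follows.

1. Collect $\lceil\sqrt\Lambda\rceil$ trajectories with uniformly random actions. Form the empirical kernel $\hat K$, completed arbitrarily on unseen pairs.
2. In $\hat K$, compute a minimizer of the objective and the visit vector of the uniform policy. Normalize both to total mass one, and mix them with weights $1-\eta$ and $\eta$ to obtain $u$. If the minimizer is zero, use the second vector alone.
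3. Write $u=\sum_b\lambda_b\hat\mu_b$ with $\lambda_b\ge0$, where $\hat\mu_b$ is the visit vector of $b$ in $\hat K$. Spend the remaining budget on independent episodes, drawing $b$ with probability proportional to $\lambda_b$.
4. Let $n(y)=\lfloor(1-\eta)\Lambda u(y)\rfloor$. Output the value of $J$ at the empirical kernel built from the first $n(y)$ new samples of each pair, completed arbitrarily where $n(y)=0$. Output $0$ if some pair has too few samples.

Fix $K$ and $\rho\le1/4$, and let the true kernel be $K'\in\mathcal B_\rho(K)$. All these kernels have the same support, and their positive entries are bounded away from zero. Every estimate below is therefore uniform in $K'$.

By Hoeffding's inequality, with probability $1-o(1/\Lambda)$, the entries of $\hat K$ on reachable pairs are within a factor $1\pm\Lambda^{-1/5}$ of those of $K'$. Condition on a pilot with this property. Each $\mu_b(y)$ is a polynomial of degree at most $T$ with nonnegative coefficients, so its relative error is $\mathcal O(\Lambda^{-1/5})$. The error in $\varsigma^2(y)$ is also $\mathcal O(\Lambda^{-1/5})$. Moreover, $u(y)\ge c_0\eta$ on reachable pairs, for a constant $c_0>0$, and $u=0$ elsewhere.

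Let $\bar\tau$ be the mean episode length in step 3, and consider the first $\lfloor(1-\eta/2)\Lambda/\bar\tau\rfloor$ episodes. By Hoeffding's inequality, they fit in the budget and provide $n(y)$ samples of every pair, except with probability $\mathcal O(e^{-c_1\eta^4\Lambda})$ for some $c_1>0$. The output lies in $[0,1]$, so both failure events contribute $o(1/\Lambda)$ to the error.

Represent the simulator by an independent infinite sequence of samples for each pair. The estimator in step 4 then coincides, outside the failure event, with $J$ evaluated at independent empirical distributions of fixed sizes $n(y)\gtrsim\eta\Lambda$. A Taylor expansion of the polynomial $J$ shows that the latter has mean squared error
$$\sum_y\frac{\varsigma^2_{K'}(y)}{n(y)}+\mathcal O\big((\eta\Lambda)^{-3/2}\big)\le\frac{1+o(1)}{\Lambda}\left(\sum_y\frac{\varsigma^2_{\hat K}(y)}{u(y)}+o(1)\right)\le\frac{\mathcal C_{\rm TD}(\hat K)^2+o(1)}{\Lambda}.$$
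The last step uses the equality case of (12) in $\hat K$.

Finally, $\mathcal C_{\rm TD}$ depends only on the reachable pairs. It is the infimum of the objective over weights $(\lambda_b)$ that are all positive. For fixed positive weights, the objective is continuous among kernels with the same support. Hence $\mathcal C_{\rm TD}$ is upper semicontinuous on these kernels. For large $\Lambda$, the reachable entries of $\hat K$ are within a factor $1\pm2\rho$ of those of $K$. Letting $\rho\to0$ proves (UB). ∎
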